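\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\Net}{\mathcal N}
\newcommand{\MI}{\mathcal I}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Rea}{Re}

\title{A Converse to Maurey's Bound at the Exponential Scale for Networks with Trainable Quadratic Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

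\begin{document}
\maketitle

\begin{abstract}
We study $L^2(\R^d)$ approximation by shallow phase-adapted networks in which every neuron has its own quadratic phase and its own Gaussian window. Maurey's theorem bounds the width of such a network by a variation norm. We prove a converse at the exponential scale for all targets whose short-time Fourier transform is concentrated in a ball of radius $O(\sqrt d)$. For these targets, any accuracy attained with $e^{o(d)}$ neurons and unrestricted weights is attained asymptotically by a combination of Gaussian chirps whose coefficients have $\ell^1$ norm $e^{o(d)}$. The neurons may even be arbitrary square-integrable functions of $o(d)$ quadratic polynomials. In particular, a target of this kind that has exponentially small correlation with each Gaussian chirp requires exponentially many neurons. No product structure or symmetry is assumed. The proof combines a dimension count for derivatives of networks with a moderate-deviation bound, sharp to leading order, for inner products of suitably concentrated random vectors. Examples include tensor powers of finite energy and a cubic matrix phase. A further example shows that, for arbitrary activations, the concentration hypothesis cannot be dropped.
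\end{abstract}

\section{Introduction}

The short-time Fourier transform (STFT) describes a function through localized plane waves. The special affine Fourier transform (SAFT) and its short-time version add a quadratic phase, so that a chirp becomes as simple as its envelope. Both descriptions have been turned into neural architectures. Parhi and Unser \cite{PU} and Abdeljawad and Cordero \cite{AC} obtained approximation rates on modulation spaces. Abdeljawad, Carioni and Cordero \cite{ACC} introduced chirped ridge neurons in any dimension. Hu, Liu, Liu and Shen \cite{HLLS} constructed windowed phase-adapted neurons on the line and computed how their error bound improves when the phase of the dictionary matches that of the target.

These results follow the scheme of Maurey and Barron \cite{Pisier,Barron}: a superposition of unit atoms with total mass $B$ is within $BN^{-1/2}$ of a sum of $N$ atoms. As \cite{HLLS} points out, comparing two such bounds does not compare the optimal errors. The obstacle is cancellation. A few atoms with huge coefficients can sum to a function that has little correlation with any of them. Inverse estimates for redundant time--frequency dictionaries are difficult even in fixed dimension \cite{ON}. In high dimension, several lower bounds for ridge networks assume bounded weights \cite{Daniely,BGO}, and others treat specially constructed targets \cite{ES,ZR}.

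We ask what phase adaptation can achieve when it is used without restriction. Each neuron may choose its phase matrix, its window and its activation, and the weights are unbounded. Can such a network escape the curse of dimensionality on a target for which the variation-norm bound does not? The closest result we know is due to Wei, Wu, Liu and Liu \cite{WWLL}. In the language of bosonic states, they prove that tensor powers of a fixed non-Gaussian function need exponentially many Gaussians, with no assumption on the energy. Their argument acts on the tensor factors separately. For a single fixed covariance, see also Cottier and Chabaud \cite{CC}.

We show that the answer is negative for every target that is localized at the scale $\sqrt d$ in phase space. Let $\|f\|_2=1$, and let $\tau_E(f)$ be the $L^2$ norm of its STFT outside the ball of radius $\sqrt{Ed/\pi}$. Given $E\ge1$ and $0<\eta\le1$, put $\varepsilon=c(\eta/E)^C$ with absolute constants $c,C$. Suppose that $v$ is a sum of $N$ functions in $L^2$, each depending on at most $k$ quadratic polynomials, and that $1+k+\log N\le\varepsilon d$. Theorem~\ref{thm:main} gives a superposition $w$ of unit Gaussian chirps, of total mass at most $e^{\eta d}$, such that
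\[
\|f-w\|_2\le\|f-v\|_2+\tau_E(f)+e^{-\varepsilon d}.
\]
If $f$ has correlation less than $e^{-\eta d}$ with every Gaussian chirp, the same theorem gives
\[
\|f-v\|_2\ge1-\tau_E(f)-e^{-\varepsilon d}.
\]
Thus a bound against one atom becomes a bound against exponentially many, whatever their coefficients.

We use only one property of the network: the functions $x^\alpha\partial^\beta v$ span a small space. This is Kayal's method of shifted partial derivatives \cite{Kayal}. We exploit it through the inequality between trace, rank and Hilbert--Schmidt norm, which is also used for ridge sums in \cite{ZR}. The difficulty is to estimate the resulting Gram matrices when nothing is known about the target. We first reweight the phase-space distribution of $v$ at a small entropy cost, in the spirit of the decompositions of Austin \cite{Austin} and Eldan \cite{Eldan}. We then prove that the inner product of two independent, suitably normalized samples obeys the Gaussian moderate-deviation upper bound, with the sharp constant. A related central limit problem for log-concave vectors is studied in \cite{JLV}. It follows that the reweighted covariance is close, in most directions, to that of a single Gaussian chirp. This chirp supplies the matching phase.

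The paper proceeds as follows. Section~2 defines the dictionaries and proves the dimension count. Section~3 establishes, first, the probabilistic estimate; second, the covariance bound; third, the existence of a matching chirp; and fourth, the global and local approximation theorems. Section~4 gives a computable criterion and three examples.

\section{Preliminaries}

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a\cdot b=\sum a_jb_j$, also for complex vectors, and $A[w]=w\cdot Aw$. For matrices, $\|\cdot\|$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_1$ are the operator, Hilbert--Schmidt and trace norms. Hermitian forms are identified with their matrices. For a random vector, $\|X\|_2^2=\E|X|^2$ and $\Var X=\E|X-\E X|^2$.

\subsection{The Short-Time Fourier Transform and Phase Space}

Let $g(x)=2^{d/4}e^{-\pi|x|^2}$ and $V_gf(x,\omega)=\int f(t)g(t-x)e^{-2\pi it\cdot\omega}dt$. Put
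\[
\tau_E(f)^2=\iint_{\pi(|x|^2+|\omega|^2)>Ed}|V_gf(x,\omega)|^2\,dx\,d\omega .
\]
If $\|f\|_2=1$, Markov's inequality gives
\begin{equation}\label{eq:markov}
\tau_E(f)^2\le\frac{\pi\|xf\|_2^2+(4\pi)^{-1}\|\nabla f\|_2^2+d/2}{Ed}.
\end{equation}

Let $d\gamma=\pi^{-d}e^{-|z|^2}dz$ on $\C^d$. The Fock space $\mathcal F$ consists of the entire functions in $L^2(\gamma)$ and has the orthonormal basis $z^\alpha/\sqrt{\alpha!}$. We use the same symbols in every dimension. Composition with a complex-linear contraction does not increase the Fock norm.

The Bargmann transform $f\mapsto F$ is unitary from $L^2(\R^d)$ onto $\mathcal F$ and extends to tempered distributions \cite{Folland,Grochenig}. It satisfies $|F(z)|e^{-|z|^2/2}=|V_gf(x,-\omega)|$ for $z=\sqrt\pi(x+i\omega)$. It turns the operators $\sqrt\pi x_j\mp(2\sqrt\pi)^{-1}\partial_{x_j}$ into $z_j$ and $\partial_j$. For $\|f\|_2=1$ define a probability measure on $\C^d\times\C^d$ by
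\begin{equation}\label{eq:mu}
d\mu_f(z,y)=\pi^{-2d}|F(z)|^2e^{-|z|^2-|y-z|^2}\,dz\,dy,
\end{equation}
and let $p_f(y)$ be the density of its second marginal. If $(X,Y)\sim\mu_f$, then $Z=Y-X$ has law $\gamma$ and is independent of $X$. Since $\E e^{|Z|^2/2}=2^d$,
\begin{equation}\label{eq:noise}
\mu_f\{|Z|^2>4d\}\le e^{-d}.
\end{equation}

A \emph{Gaussian chirp} is a function of norm one that is proportional to $\exp(-A[x]+b\cdot x)$, where $A$ is complex symmetric, $\Rea A>0$ and $b\in\C^d$. Let $\G$ be the set of Gaussian chirps. For $\zeta=(a,b)\in\C^d\times\C^d$ put
\[
\ell_\zeta(z)=a\cdot z+b\cdot\bar z,\quad R_\zeta=a\cdot z+b\cdot\partial,\quad \zeta^\dagger=(\bar b,\bar a),\quad J(\zeta)=|b|^2-|a|^2 .
\]
On $\mathcal F$ we have $R_\zeta^*=R_{\zeta^\dagger}$ and $[R_\zeta,R_\zeta^*]=J(\zeta)$. We need three standard facts \cite{Folland,SMD}.

\medskip\noindent\textbf{(G1)} If $\zeta=\zeta^\dagger$, then $\int e^{i\ell_\zeta}p_f=e^{-3|\zeta|^2/4}\langle e^{iR_\zeta}F,F\rangle$.

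\medskip\noindent\textbf{(G2)} Let $\Gamma\ge0$ be a Hermitian form on $\C^{2d}$ with $\Gamma(\zeta^\dagger)-\Gamma(\zeta)=J(\zeta)$. After a unitary change of coordinates in $\C^d$, there are $t_j\in[0,1)$ such that
\[
\Gamma(a,b)\ge\sum_{j=1}^d\frac{|a_j+t_jb_j|^2}{1-t_j^2}.
\]
Indeed, $\Gamma+J/2$ is a real covariance matrix satisfying the uncertainty relation. By Williamson's theorem it dominates the covariance of a centered Gaussian chirp. By Takagi's factorization, the Bargmann transform $F$ of that chirp is proportional to $\exp(\sum t_jz_j^2/2)$ in suitable coordinates. The sum above is $\|R_\zeta F\|^2$.

\medskip\noindent\textbf{(G3)} Suppose that $\mathcal A_j=R_{\zeta_j}-c_j$, $1\le j\le d$, satisfy $[\mathcal A_i,\mathcal A_j]=0$ and $[\mathcal A_i,\mathcal A_j^*]=\delta_{ij}$. Then $\mathcal U\mathcal A_j\mathcal U^*=\partial_j$ for a unitary $\mathcal U$ that corresponds to a metaplectic operator composed with a time--frequency shift. Such operators preserve $\G$.

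\subsection{Phase-Adapted Dictionaries}

Fix a bounded Borel function $H\not\equiv0$ on $\R$. The \emph{trainable phase-adapted dictionary} $\D$ consists of the atoms
\[
e^{-i\Phi(x)}H(\xi\cdot x+\beta)\,g(S(x-y)),
\]
where $\Phi$ is a real polynomial of degree at most two, $S\in GL(d,\R)$, $\xi,y\in\R^d$ and $\beta\in\R$. For $d=1$, freezing $\Phi$ and $S$ gives the Gaussian-window dictionaries of \cite{HLLS}. Our results apply to a larger class.

\begin{definition}
A \emph{neuron with $k$ quadratic features} is a function $h(q_1,\dots,q_k)\in L^2(\R^d)$, where $h:\R^k\to\C$ is Borel and the $q_i$ are real polynomials of degree at most two. The class $\Net_{N,k}$ consists of all sums of at most $N$ neurons with at most $k$ features each. Different neurons may use different $h$ and $q_i$.
\end{definition}

Taking $\xi=0$ shows that every Gaussian chirp is a multiple of an atom of $\D$. Also $\D\subset\Net_{1,3}$.

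\begin{lemma}[Dimension count]\label{lem:dim}
Let $v\in\Net_{N,k}$ have Bargmann transform $F$, and let $\mathfrak d(m)$ be the dimension of the span of the functions $z^\alpha\partial^\beta F$ with $|\alpha|+|\beta|\le m$. For $0<s\le1/4$,
\[
\log\sum_{m\ge0}s^m\mathfrak d(m)\le\log N+k\log(2/s)+(d+1)(s+3s^2).
\]
\end{lemma}

\begin{proof}
It suffices to count the distributions $x^\alpha\partial^\beta v$. For a neuron $h(q)$ with smooth $h$, the chain rule places them in the span of the functions $x^{\alpha'}(\partial^{\beta'}h)(q)$ with $|\alpha'|,|\beta'|\le m$. This span has dimension at most $\binom{d+m}m\binom{k+m}m$.

For general $h$, choose smooth $h_j\to h$ in $L^2$ of the image of a Gaussian measure under $q$. Then $h_j(q)\to h(q)$ in $L^2_{\rm loc}$. Linear independence of finitely many distributions is an open condition, so the bound passes to the limit. Hence $\mathfrak d(m)\le N\binom{d+m}m\binom{k+m}m$.

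Finally, $\binom{k+m}m\le(1+s)^m(2/s)^k$, so the series is at most $N(2/s)^k(1-s-s^2)^{-d-1}$.
\end{proof}

\subsection{Variation Space and Maurey's Sampling Result}

Write $\Sigma_N(\D)$ for the complex linear combinations of at most $N$ atoms of $\D$. The variation norm $\|\cdot\|_{\mathcal K}$ is the gauge of the closed convex hull of $\G$ in $L^2$. Its dual norm is
\[
\|f\|_*=\sup_{G\in\G}|\langle f,G\rangle|.
\]
Up to normalization, $\|f\|_*$ is the largest short-time SAFT coefficient of $f$ over all quadratic phases and all Gaussian windows. Maurey's theorem \cite{Pisier} states that
\begin{equation}\label{eq:maurey}
\dist_{L^2}(w,\Sigma_N(\G))\le N^{-1/2}\|w\|_{\mathcal K}.
\end{equation}

\subsection{Entropy Inequalities}

We write $D(\cdot\|\cdot)$, $\MI(\cdot\,;\cdot)$ and $\mathsf h$ for relative entropy, mutual information and differential entropy, and use their chain rules \cite{CT}. The Gibbs inequality is
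\[
\E_{P'}\varphi\le D(P'\|P)+\log\E_Pe^\varphi .
\]
If $Z$ is standard Gaussian in $\R^n$, then $\mathsf h(Y)\le\mathsf h(Z)+\frac12(\E|Y|^2-n)$ for every random vector $Y$. Hence $\MI(X;X+Z)\le\frac12\E|X|^2$ when $X$ is independent of $Z$.

Let $Q=N(0,\sigma^2I)$, and let $\mathcal W_2$ be the quadratic Wasserstein distance. The inequalities of Talagrand \cite{Talagrand} and Gross \cite{Gross} read
\begin{equation}\label{eq:T2}
\mathcal W_2(P,Q)^2\le2\sigma^2D(P\|Q)\le\sigma^4\,\E_P\Big|\nabla\log\frac{dP}{dQ}\Big|^2 .
\end{equation}

\section{Inverse Approximation for Trainable Phases}

\subsection{Regular Random Vectors}

\begin{definition}
A random vector $W\in\R^n$ is \emph{regular} if $\E W=0$, $\Cov W=I$, and
\begin{equation}\label{eq:reg}
\Lambda(t):=\log\E e^{t\cdot W}\le|t|^2,\qquad \log\E e^{B[W]-\Tr B}\le C_0n\|B\|^2
\end{equation}
for all $t\in\R^n$ and all real symmetric $B$ with $\|B\|\le1/C_0$. Here $C_0$ is the absolute constant produced by the next proof.
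\end{definition}

\begin{lemma}[Regularization]\label{lem:tilt}
Let $\mu$ be a nonzero finite positive measure on $\R^n$, and let $0<\alpha\le1$. There are $w_0\in\R^n$ and a symmetric matrix $0<A\le\alpha I$ with the following properties. Put
\[
\mathcal Z=\int e^{-A[w-w_0]}d\mu,\qquad dP=\mathcal Z^{-1}e^{-A[w-w_0]}d\mu,\qquad V=A^{1/2}(w-w_0).
\]
Then $\mathcal Z\ge\int e^{-\alpha|w|^2}d\mu$. Under $P$, the vector $V$ is centered and $\Cov V\le\alpha I$. If $V'\sim N(0,I-\Cov V)$ is independent of $V$, then $V+V'$ is regular.
\end{lemma}

\begin{proof}
Maximize
\[
\log\int e^{-A[w-w_0]}d\mu+\alpha\log\det A-\Tr A
\]
over $A>0$ and $w_0$. The first term is bounded above. The sum of the other two tends to $-\infty$ as $A$ leaves compact subsets of the positive cone. For $A$ in such a subset, the first term tends to $-\infty$ as $|w_0|\to\infty$. So a maximizer exists.

The last two terms have their largest sum at $A=\alpha I$, so comparison with $(\alpha I,0)$ gives the bound on $\mathcal Z$. The first-order conditions say that $P$ has mean $w_0$ and covariance $\alpha A^{-1}-I$. Thus $A\le\alpha I$ and $\Cov V=\alpha I-A$.

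Replacing $w_0$ by $w_0+A^{-1/2}t/2$ gives $\E e^{t\cdot V}\le e^{|t|^2/4}$. This yields the first condition in \eqref{eq:reg} for $V+V'$. Replacing $A$ by $A^{1/2}(I-B)A^{1/2}$ gives, for $\|B\|\le1/2$,
\[
\log\E e^{B[V]}\le-\alpha\log\det(I-B)-\Tr AB\le\E B[V]+n\|B\|^2 .
\]
For small $\|B\|$, Gaussian integration gives $\log\E e^{B[V']}\le\E B[V']+Cn\|B\|^2$ and
\[
\E e^{6V\cdot BV'}\le\E e^{9|BV'|^2}\le e^{Cn\|B\|^2}.
\]
H\"older's inequality, applied to the three terms of $B[V+V']$, yields the second condition.
\end{proof}

Let $P$ be a regular law, and suppose that $\xi\sim P'$ with $D(P'\|P)=\beta n$. Apply the Gibbs inequality to \eqref{eq:reg}, with $t=\E\xi/2$ and with $B$ a multiple of the sign of $\E\xi\xi^T-I$. We obtain
\begin{equation}\label{eq:stab}
|\E\xi|^2\le4\beta n,\qquad\|\E\xi\xi^T-I\|_1\le C(\sqrt\beta+\beta)n .
\end{equation}
The next lemma uses projection of scores, as in the entropic central limit theorem \cite{JB}. What matters is that the power $\delta^5$ is smaller than $\delta^4$.

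\begin{lemma}[Gaussian approximation of noisy sums]\label{lem:clt}
Let $P$ be a regular law on $\R^n$, let $K\ge2$ be an integer, and put $\delta=1/K$. Let $\xi_1,\dots,\xi_K\sim P'$ and $Z\sim N(0,I)$ be independent. Then
\[
\mathcal W_2\Big(\delta K^{-1/2}\sum_i\xi_i+Z,\ N(0,(1+\delta^2)I)\Big)^2\le C\big(\delta^5n+\delta^{-8}D(P'\|P)\big).
\]
\end{lemma}

\begin{proof}
Put $D(P'\|P)=\beta n$. If $\beta>\delta^8$, the claim holds because both laws have second moment at most $C(1+\beta)n$. So assume $\beta\le\delta^8$. Then $S=\E\xi_1\xi_1^T$ satisfies $\|S-I\|_1\le C\delta^4n$.

Write $Z=K^{-1/2}\sum Z_i$ with independent standard Gaussians $Z_i$. Put $Y_i=\delta\xi_i+Z_i$, $m(Y_1)=\E[\xi_1\mid Y_1]$ and $q=\E|m(Y_1)|^2$.

\emph{Step 1: two posterior samples.} Let $\xi_1,\xi'$ be conditionally independent and identically distributed given $Y_1$. Then $\E\,\xi_1\cdot\xi'=q$ and $\E\,Y_1\cdot\xi'=\delta\Tr S$. Hence $\E\,Z_1\cdot\xi'=\delta(\Tr S-q)$, and
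\[
\mathsf h(Y_1\mid\xi_1,\xi')\le\mathsf h(Z_1-\delta\xi')\le\mathsf h(Z_1)-\tfrac12\delta^2\Tr S+\delta^2q .
\]
Conditional independence now gives
\begin{align*}
\MI(\xi_1;\xi')&=2\MI(\xi_1;Y_1)-\MI(\xi_1,\xi';Y_1)\\
&=\MI(\xi_1;Y_1)+\mathsf h(Y_1\mid\xi_1,\xi')-\mathsf h(Z_1)\le\delta^2q .
\end{align*}
Put $a=\E[\xi'\mid\xi_1]=\E[m(Y_1)\mid\xi_1]$. Applying \eqref{eq:stab} to the conditional law of $\xi'$ given $\xi_1$, we get
\[
\|a\|_2^2\le4\big(\MI(\xi_1;\xi')+\beta n\big)\le4(\delta^2q+\delta^8n).
\]
Also $q=\E\,\xi_1\cdot a\le C\sqrt n\|a\|_2$. These two inequalities imply
\[
q\le C\delta^2n,\qquad\|a\|_2^2\le C\delta^4n .
\]

\emph{Step 2: the error covariance.} Let $\Delta=\E\Cov(\xi_1\mid Y_1)$. Comparison with the estimators $0$ and $Y_1/\delta$ gives $\Delta\le S$ and $\Delta\le\delta^{-2}I$. For $0\le\lambda\le\delta^{-2}$ we have $(\lambda-1)^2\le1-\lambda+\delta^{-2}(\lambda-1)_+$. Since $\Tr\Delta=\Tr S-q$,
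\[
\|\Delta-I\|_{\HS}^2\le n-\Tr S+q+\delta^{-2}\Tr(S-I)_+\le C\delta^2n .
\]
Moreover, $\E\,m(Y_1)Z_1^T=\E\,\xi_1Y_1^T-\delta\E\,m(Y_1)m(Y_1)^T=\delta\Delta$.

\emph{Step 3: projection.} Put $e(y)=m(y)-\delta y/(1+\delta^2)$. Expand in Hermite polynomials of $Z_i$:
\[
e(Y_i)=e_0(\xi_i)+e_1(\xi_i)Z_i+e_{\ge2}(\xi_i,Z_i),
\]
where $e_1$ is a matrix. We have $e_0(\xi_1)=a-\delta^2\xi_1/(1+\delta^2)$ and $\E e_1=\delta(\Delta-(1+\delta^2)^{-1}I)$. Therefore
\[
\|e_0\|_2^2+\|\E e_1\|_{\HS}^2\le C\delta^4n,\qquad \E\|e_1\|_{\HS}^2+\|e_{\ge2}\|_2^2\le\|e(Y_1)\|_2^2\le C\delta^2n .
\]
Let $p$ be the density of $Y=K^{-1/2}\sum Y_i$. Since $\nabla\log p(Y)=-\E[Z\mid Y]$, the relative score is
\[
\nabla\log p(Y)+\frac Y{1+\delta^2}=\delta\,\E\Big[K^{-1/2}\sum_ie(Y_i)\Bigm|Y\Big].
\]
Conditioning on $(\xi_1,\dots,\xi_K,Z)$ instead of $Y$ can only increase the $L^2$ norm. It replaces a Hermite polynomial of degree $j$ in $Z_i$ by $K^{-j/2}$ times the same polynomial in $Z$. The three parts of the expansion therefore contribute, in $L^2$ norm, at most
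\[
K^{1/2}\|e_0\|_2,\qquad\big(\|\E e_1\|_{\HS}^2+K^{-1}\E\|e_1\|_{\HS}^2\big)^{1/2},\qquad K^{-1/2}\|e_{\ge2}\|_2 .
\]
Each is at most $C\delta^{3/2}\sqrt n$. So the relative score has squared norm at most $C\delta^5n$, and \eqref{eq:T2} completes the proof.
\end{proof}

\begin{proposition}[Moderate deviations of the inner product]\label{prop:md}
Let $W,W'$ be independent copies of a regular vector in $\R^n$. Put $M(t)=\E e^{t\cdot W-t\cdot t/2}$ for $t\in\C^n$. For $0<\nu\le c$,
\begin{align}
\Psi(\nu):=\log\E e^{\nu W\cdot W'}&\le\tfrac12\nu^2n+C\nu^{29/14}n,\label{eq:md}\\
\log\|M(\sqrt\nu\,\cdot)\|_{\mathcal F}^2&\le C\nu^{29/14}n.\label{eq:fock}
\end{align}
\end{proposition}

\begin{proof}
Let $P$ be the law of $W$. By \eqref{eq:reg}, $0\le\Psi(\nu)\le\log\E e^{\nu^2|W|^2}\le C\nu^2n$. Let $(X,\xi)$ have density $e^{\nu x\cdot\xi-\Psi(\nu)}$ with respect to $P\otimes P$. By convexity, its relative entropy is
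\[
D_0=\nu\E\,X\cdot\xi-\Psi(\nu)=\nu\Psi'(\nu)-\Psi(\nu)\le\Psi(2\nu)\le C\nu^2n .
\]
Put $K=\lfloor\nu^{-1/7}\rfloor$, $\delta=1/K$ and $s=\nu K^{3/2}$. Then $\nu\le\delta^7$, $s\le\delta^5$ and $s^2\delta^2=K\nu^2$. Given $X$, draw $\xi_1,\dots,\xi_K$ independently from the conditional law $P_{\xi|X}$. With an independent $Z\sim N(0,I)$, set
\[
Y=sX+\delta K^{-1/2}\sum_i\xi_i+Z .
\]
We estimate $\E\Lambda(sY)$ from both sides.

By the chain rule,
\begin{align*}
\E D(P_{X|Y}\|P)&=D(P_X\|P)+\MI(X;Y)\\
&\le D(P_X\|P)+\MI(X;\xi_1,\dots,\xi_K)+\tfrac12s^2\E|X|^2\\
&\le D(P_X\|P)+K\,\E D(P_{\xi|X}\|P)+\tfrac12s^2\E|X|^2\\
&\le KD_0+\tfrac12s^2\E|X|^2 .
\end{align*}
Also $\E\,X\cdot sY=s^2\E|X|^2+K\nu\E\,X\cdot\xi$. The Gibbs inequality, applied conditionally on $Y$, and \eqref{eq:stab} give
\[
\E\Lambda(sY)\ge K\Psi(\nu)+\tfrac12s^2\E|X|^2\ge K\Psi(\nu)+\tfrac12s^2(1-C\nu)n .
\]

For the upper bound, apply Lemma~\ref{lem:clt} conditionally on $X$. It provides a coupling of $Y$ with $Y^*\sim N(0,(1+\delta^2)I)$ such that
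\[
\|Y-Y^*\|_2\le s\|X\|_2+C(\delta^5n+\delta^{-8}D_0)^{1/2}\le C\delta^{5/2}\sqrt n .
\]
Since $\Lambda$ is convex and $0\le\Lambda(t)\le|t|^2$, we have $|\nabla\Lambda(t)|\le4|t|$. Thus $\E\Lambda(sY)\le\E\Lambda(sY^*)+Cs^2\delta^{5/2}n$. Jensen's inequality gives
\[
\E\Lambda(sY^*)\le\log\E e^{s^2(1+\delta^2)|W|^2/2}\le\tfrac12s^2(1+\delta^2)n+Cs^4n .
\]
Comparing the two estimates, we find $K\Psi(\nu)\le\frac12s^2\delta^2n(1+C\sqrt\delta)$. This is \eqref{eq:md}.

Finally, put $\nu'=\nu/(1-\nu^2)$. Mehler's formula gives
\[
\|M(\sqrt\nu\,\cdot)\|_{\mathcal F}^2=(1-\nu^2)^{-n/2}\,\E\exp\Big(\nu'W\cdot W'-\frac{\nu\nu'}2\big(|W|^2+|W'|^2\big)\Big).
\]
The interchange of expectation and inner product is justified by $\E e^{\nu|W|^2/2}<\infty$. Apply H\"older's inequality with exponents $1/(1-\nu)$ and $1/\nu$. The logarithm of the right-hand side is at most
\[
-\frac n2\log(1-\nu^2)+(1-\nu)\Psi\Big(\frac{\nu'}{1-\nu}\Big)+2\nu\log\E e^{-\nu'|W|^2/2}.
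\]
Up to errors $C\nu^{29/14}n$, the three terms are at most $\nu^2n/2$, $\nu^2n/2$ and $-\nu^2n$. This proves \eqref{eq:fock}.
\end{proof}

\subsection{The Phase-Space Covariance of a Network}\label{sec:cov}

Let $v\in\Net_{N,k}$ have norm one and Bargmann transform $F$. Let $\chi:\C^d\to[0,1]$ be measurable, with bounded support, and not almost everywhere zero. Fix $0<\alpha\le1$. Apply Lemma~\ref{lem:tilt} to $\chi(y)\,d\mu_v(z,y)$, regarding $w=(z,y)$ as a point of $\R^n$ with $n=4d$. The resulting probability measure is
\[
dP=|F(z)|^2\,d\omega,\qquad d\omega=\pi^{-2d}\mathcal Z^{-1}\chi(y)e^{-\mathcal Q(z,y)}dz\,dy,
\]
where $\mathcal Q=|z|^2+|y-z|^2+A[w-w_0]$. For $(X,Y)\sim P$ and $\zeta=(a,b)\in\C^{2d}$, define
\[
U=\big(X,\ \partial_z\mathcal Q(X,Y)\big),\qquad \mathsf D(b)=\sum_{i,j}b_i\bar b_j\,\partial_{z_i}\partial_{\bar z_j}\mathcal Q,\qquad\Gamma(\zeta)=\Var(\zeta\cdot U)-\mathsf D(b).
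\]
Note that $2|b|^2\le\mathsf D(b)\le(2+\alpha)|b|^2$. For a single Gaussian chirp, the form $\Gamma$ has rank $d$. We show that a network of subexponential width has nearly the same property, for every choice of $\chi$.

\begin{proposition}[Covariance bound]\label{prop:cov}
The form $\Gamma$ is positive semidefinite. If $0<\kappa\le1$ and $1+k+\log N\le c(\alpha\kappa)^Cd$, then at most $(1+\kappa)d$ eigenvalues of $\Gamma$ exceed $\kappa$.
\end{proposition}

\begin{proof}
\emph{Step 1: a generating function.} Put $F_\zeta(z)=e^{a\cdot z}F(z+b)$. Since $|F(z)|\le e^{|z|^2/2}$ and $\chi$ has bounded support, the map $\zeta\mapsto F_\zeta$ is entire with values in $L^2(\omega)$. The substitution $z\mapsto z-b$ gives
\[
\|F_\zeta\|_\omega^2=\E\exp\big(2\Rea\zeta\cdot U-\mathsf D(b)+\Rea\rho_0(\zeta)\big),
\]
where $\rho_0$ is a deterministic holomorphic quadratic polynomial.

The vector $U$ is a $C$-Lipschitz affine function of $w$. So $\zeta\cdot(U-\E U)=t(\zeta)\cdot V$ for a complex-linear map $t:\C^{2d}\to\C^n$. Since $\alpha A^{-1}=I+\Cov w$,
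\begin{equation}\label{eq:t}
|t(\zeta)|^2\le\alpha^{-1}\big(\Var(\zeta\cdot U)+C|\zeta|^2\big)\le\alpha^{-1}\big(\Gamma(\zeta)+C|\zeta|^2\big).
\end{equation}
Let $M$ be the function of Proposition~\ref{prop:md} for the regular vector $W=V+V'$. Then $\E e^{t\cdot V}=M(t)\exp(\frac12\E(t\cdot V)^2)$. For a centered complex random variable $u$ we have $\frac12\E(2\Rea u)^2=\E|u|^2+\Rea\E u^2$. Hence there is a holomorphic quadratic polynomial $\rho$ such that $\widetilde F_\zeta=e^{\rho(\zeta)}F_\zeta$ satisfies
\begin{equation}\label{eq:gen}
\|\widetilde F_\zeta\|_\omega^2=M\big(2\Rea t(\zeta)\big)\,e^{\Gamma(\zeta)} .
\end{equation}
Now $M(t)=1+O(|t|^3)$. Comparing terms of bidegree $(1,1)$ shows that $\Gamma(\zeta)$ is the squared norm of the linear Taylor term of $\widetilde F_\zeta$. Thus $\Gamma\ge0$.

Restrict $\zeta$ to the span of the eigenvectors with eigenvalue greater than $\kappa$. Let $r$ be its dimension, and choose coordinates on it in which $\Gamma(\zeta)=|\zeta|^2$. Polarizing \eqref{eq:gen} gives
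\begin{equation}\label{eq:kernel}
\langle\widetilde F_\zeta,\widetilde F_{\overline{\zeta'}}\rangle_\omega=M\big(T(\zeta,\zeta')\big)e^{\zeta\cdot\zeta'},\qquad T(\zeta,\zeta')=t(\zeta)+\overline{t(\overline{\zeta'})}.
\end{equation}
The map $T:\C^{2r}\to\C^n$ is complex-linear. By \eqref{eq:t}, $\|T\|^2\le R:=C/(\alpha\kappa)$, where we take $R\ge1$.

Expand $\widetilde F_\zeta=\sum_\beta\phi_\beta\zeta^\beta/\sqrt{\beta!}$, and let $\mathsf G_m$ be the Gram matrix of the $\phi_\beta$ with $|\beta|=m$. These vectors are linear combinations of Taylor coefficients of $F_\zeta$ of order at most $m$. So $\mathsf G_m$ has rank at most $\mathfrak d(m)$, and $\Tr\mathsf G_m\le\mathfrak d(m)^{1/2}\|\mathsf G_m\|_{\HS}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\Big(\sum_ms^m\Tr\mathsf G_m\Big)^2\le\Big(\sum_ms^m\mathfrak d(m)\Big)\Big(\sum_ms^m\|\mathsf G_m\|_{\HS}^2\Big).
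\end{equation}
We evaluate the logarithms of these sums to first order in a small parameter $s>0$.

\emph{Step 2: the traces.} Orthogonality of monomials and \eqref{eq:gen} give
\[
\sum_ms^m\Tr\mathsf G_m=\int\|\widetilde F_{\sqrt s\zeta}\|_\omega^2\,d\gamma(\zeta)=(1-s)^{-r}\,\E M(\mathbf t).
\]
Here $\mathbf t$ is a centered Gaussian vector in $\R^n$ whose covariance $B$ satisfies $\|B\|\le Rs/(1-s)$. Integrate first in $\mathbf t$, and then apply Jensen's inequality in $W$. Since $\Cov W=I$,
\[
\E M(\mathbf t)=\det(I+B)^{-1/2}\,\E\exp\big(\tfrac12B(I+B)^{-1}[W]\big)\ge\exp\big(-\tfrac12\Tr B^2\big).
\]
Consequently,
\begin{equation}\label{eq:trace}
\log\sum_ms^m\Tr\mathsf G_m\ge sr-CR^2s^2d .
\end{equation}

\emph{Step 3: the Hilbert--Schmidt norms.} Put $u=\sqrt s$. Adding the off-diagonal blocks of the full Gram matrix and using \eqref{eq:kernel}, we get
\[
\sum_ms^m\|\mathsf G_m\|_{\HS}^2\le\int_{\C^{2r}}\big|M(\sqrt u\,T(\zeta,\zeta'))\big|^2e^{2u\Rea\zeta\cdot\zeta'}\,d\gamma .
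\]
Apply H\"older's inequality with the integer $p=1+\lceil8/\kappa\rceil$ and its conjugate exponent $p'$. The exponential factor contributes $(1-p'^2s)^{-r/p'}$.

The function $M(\sqrt u\,T\cdot)^p$ is the composition of the tensor power $M(\sqrt{puR}\,\cdot)^{\otimes p}$ with the contraction $(pR)^{-1/2}(T,\dots,T)$. So the other factor contributes at most $\|M(\sqrt{puR}\,\cdot)\|_{\mathcal F}^2$. If $puR\le c$, then \eqref{eq:fock} yields
\begin{equation}\label{eq:HS}
\log\sum_ms^m\|\mathsf G_m\|_{\HS}^2\le p'sr+C(pR)^3s^{29/28}d .
\end{equation}

\emph{Step 4: comparison.} Insert \eqref{eq:trace}, \eqref{eq:HS} and Lemma~\ref{lem:dim} into \eqref{eq:CS}, and divide by $s$. Since $r\le2d$, we have $(p'-1)r\le\kappa d/4$. We obtain
\[
r\le d+\tfrac14\kappa d+C(pR)^3s^{1/28}d+s^{-1}\log(2/s)\,(1+k+\log N).
\]
Choose $s=(c\kappa/(pR)^3)^{28}$, so that $puR$ is small and the third term is at most $\kappa d/4$. This $s$ is bounded below by a constant times a fixed power of $\alpha\kappa$. The hypothesis therefore makes the last term at most $\kappa d/2$.
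\end{proof}

\subsection{Phase Matching}

\begin{theorem}[Existence of a matching chirp]\label{thm:match}
There are absolute constants $c,C>0$ with the following property. Let $E\ge1$, $0<\eta\le1$ and $\varepsilon_0=c(\eta/E)^C$. Let $f\in L^2(\R^d)$ and $v\in\Net_{N,k}$ have norm one, where $1+k+\log N\le\varepsilon_0d$. If
\begin{equation}\label{eq:overlap}
\int_{|y|^2\le Ed}\min(p_f,p_v)\,dy\ge e^{-\varepsilon_0d},
\end{equation}
then $\|f\|_*\ge e^{-\eta d}$.
\end{theorem}

\begin{proof}
Let $C_1$ be a sufficiently large absolute constant, and put
\[
L=(C_1E/\eta)^2,\qquad\kappa=L^{-3},\qquad\beta=L^{-14},\qquad\alpha=L^{-15}.
\]
Choose $\varepsilon_0\le\alpha$ of the stated form so that Proposition~\ref{prop:cov} applies. Carry out the construction of Section~\ref{sec:cov} with
\[
\chi(y)=\mathbf 1_{\{|y|^2\le Ed\}}\min\big(1,p_f(y)/p_v(y)\big).
\]

\emph{Step 1: the cost of reweighting.} By \eqref{eq:noise} and \eqref{eq:overlap}, the set where $|y|^2\le Ed$ and $|y-z|^2\le4d$ has $\chi\mu_v$-measure at least $\frac12e^{-\varepsilon_0d}$. On this set $|w|^2\le11Ed$. Since $\varepsilon_0d\ge1$, Lemma~\ref{lem:tilt} gives $\mathcal Z\ge e^{-13\alpha Ed}\ge e^{-\beta d}$. Therefore
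\begin{equation}\label{eq:dom}
P\le e^{\beta d}\mu_v,\qquad P_Y\le e^{\beta d}p_f(y)\,dy,\qquad|Y|^2\le Ed\quad P\text{-almost surely}.
\end{equation}
Put $Z=Y-X$, and apply Talagrand's inequality conditionally on $X$. We get a vector $Z^*\sim\gamma$, independent of $X$, with $\E|Z-Z^*|^2\le\beta d$. In particular, $\E|X|^2\le CEd$.

The second component of $U$ is $\bar X-\bar Z+\partial_z(A[w-w_0])$. Its last term has mean square at most $\E|A^{1/2}V|^2\le4\alpha^2d$. Define
\[
\Gamma_0(\zeta)=\Var\ell_\zeta(Y)-|a|^2-2|b|^2 .
\]
If we replace $Z$ by $Z^*$ and drop the terms containing $A$, both $\Gamma$ and $\Gamma_0$ become $\Var\ell_\zeta(X)-|b|^2$. For any random vectors $U,U'$,
\[
\|\Cov U-\Cov U'\|_1\le\|U-U'\|_2\big(\|U\|_2+\|U'\|_2\big).
\]
It follows that $\|\Gamma-\Gamma_0\|_1\le C\sqrt{E\beta}\,d\le\kappa^2d/3$.

Let $\Theta=|\Gamma-\Gamma_0|$ be the matrix absolute value, and put $\Gamma_1(\zeta)=\Gamma_0(\zeta)+\Theta(\zeta)+\Theta(\zeta^\dagger)$. Then
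\[
\Gamma_1\ge\Gamma\ge0,\qquad\Gamma_1\ge\Gamma_0,\qquad\Tr(\Gamma_1-\Gamma)\le\kappa^2d,\qquad\Tr\Gamma_1\le3Ed,
\]
and $\Gamma_1(\zeta^\dagger)-\Gamma_1(\zeta)=J(\zeta)$. At most $\kappa d$ eigenvalues of $\Gamma_1-\Gamma$ exceed $\kappa$. So Proposition~\ref{prop:cov} gives a subspace $\mathcal S$ of dimension at least $(1-2\kappa)d$ on which $\Gamma_1(\zeta)\le2\kappa|\zeta|^2$.

\emph{Step 2: the choice of the chirp.} Apply (G2) to $\Gamma_1$, and write $t=\operatorname{diag}(t_j)$. For $\zeta=(a,b)$ put $\zeta^\circ=(-tb,b)$. On $\mathcal S$,
\[
|\zeta-\zeta^\circ|^2\le\Gamma_1(\zeta)\le2\kappa|\zeta|^2,\qquad\text{and hence}\qquad|\zeta|^2\le3|b|^2 .
\]
In particular, $\zeta\mapsto\zeta^\circ$ is injective on $\mathcal S$.

Call an index $j$ bad if $(1-t_j^2)^{-1}>L$. Taking traces in (G2) shows that there are at most $3Ed/L$ bad indices. Also, at most $3Ed/L$ eigenvalues of $\Gamma_1$ exceed $L$. Shrink $\mathcal S$ by two families of linear conditions: $b_j=0$ for bad $j$, and $\zeta-\zeta^\circ$ is orthogonal to the eigenvectors of $\Gamma_1$ with eigenvalue greater than $L$. The new dimension $r$ satisfies $d-r\le8Ed/L$. On the new subspace $J(\zeta^\circ)\ge|b|^2/L$, and
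\[
\Gamma_1(\zeta^\circ)\le2\Gamma_1(\zeta)+2L|\zeta-\zeta^\circ|^2\le24L\kappa|b|^2\le24L^{-1}J(\zeta^\circ).
\]

Now replace $t_j$ by zero for bad $j$. This does not change $\mathcal S^\circ=\{\zeta^\circ:\zeta\in\mathcal S\}$. On the whole space $\{(-tb,b):b\in\C^d\}$ we then have $|\zeta|^2\le2LJ(\zeta)$. Choose a $J$-orthonormal basis $\zeta_1,\dots,\zeta_d$ of this space whose first $r$ vectors span $\mathcal S^\circ$. Then
\begin{equation}\label{eq:modes}
\Big|\sum_ju_j\zeta_j\Big|^2\le2L|u|^2,\qquad\sum_{j\le r}\Gamma_0(\zeta_j)\le\frac{24d}L,\qquad\sum_{j>r}\Gamma_0(\zeta_j)\le2L\Tr\Gamma_1\le6LEd .
\end{equation}
Put $c_j=\E_P\ell_{\zeta_j}(Y)$. Since $t$ is symmetric, the operators $\mathcal A_j=R_{\zeta_j}-c_j$ commute. They satisfy the hypotheses of (G3).

\emph{Step 3: transfer to $f$.} For $u\in\C^d$ let $\zeta(u)=\sum_j(u_j\zeta_j+\bar u_j\zeta_j^\dagger)$, so that $|\zeta(u)|^2\le8L|u|^2$. Put $\sigma=7L$. There is then a centered Gaussian vector $Z'\in\C^d$ with
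\[
\E e^{2i\Rea u\cdot Z'}=\exp\Big(\tfrac34|\zeta(u)|^2-(\sigma-\tfrac12)|u|^2\Big).
\]
It satisfies $\E|Z_j'|^2=\sigma-\frac12-\frac32|\zeta_j|^2$. Take $Z'$ independent of $Y$, and put $Y_j'=\ell_{\zeta_j}(Y)-c_j+Z_j'$. Since $J(\zeta_j)=1$, the definition of $\Gamma_0$ gives
\begin{equation}\label{eq:second}
\E_P|Y_j'|^2=\sigma+\Gamma_0(\zeta_j).
\end{equation}

Let $\E_f$ denote expectation when $Y$ has density $p_f$ instead. Let $F_f$ be the Bargmann transform of $f$, and write $\mathcal UF_f=\sum_{\mathbf n}f_{\mathbf n}z^{\mathbf n}/\sqrt{\mathbf n!}$ with $\mathcal U$ from (G3). For $\lambda_j>0$ we claim that
\begin{equation}\label{eq:laplace}
\E_f\exp\Big(-\sum_j\lambda_j|Y_j'|^2\Big)=\prod_j\frac1{1+\sigma\lambda_j}\ \sum_{\mathbf n}\theta^{\mathbf n}|f_{\mathbf n}|^2,\qquad\theta_j=1-\frac{\lambda_j}{1+\sigma\lambda_j}.
\end{equation}
Suppose first that $\mathcal UF_f=e^{\xi\cdot z-|\xi|^2/2}$ for some $\xi\in\C^d$. By (G1), $Y'$ is then a circular complex Gaussian vector with mean $\xi$ and variance $\sigma$ in each coordinate. Both sides of \eqref{eq:laplace} equal $\prod_j(1+\sigma\lambda_j)^{-1}e^{-(1-\theta_j)|\xi_j|^2}$. In general, with $\zeta_j$ and $c_j$ held fixed, both sides are bounded quadratic forms in $f$. Such a form is determined by its values on the normalized reproducing kernels. This proves the claim.

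Take $\lambda_j=L^{-3}$ for $j\le r$ and $\lambda_j=L^{-6}$ for $j>r$. By \eqref{eq:dom}, Jensen's inequality and \eqref{eq:second}, the left-hand side of \eqref{eq:laplace} is at least
\[
\exp\Big(-\beta d-\sum_j\lambda_j\big(\sigma+\Gamma_0(\zeta_j)\big)\Big).
\]
Using $\log(1+x)\ge x-x^2/2$ and \eqref{eq:modes}, we obtain
\begin{equation}\label{eq:low}
\log\sum_{\mathbf n}\theta^{\mathbf n}|f_{\mathbf n}|^2\ge-\beta d-\sum_j\lambda_j\Gamma_0(\zeta_j)-\tfrac12\sigma^2\sum_j\lambda_j^2\ge-CL^{-4}d .
\end{equation}

\emph{Step 4: a single Gaussian.} Because $\mathcal U$ preserves $\G$, we have $|\mathcal UF_f(z)|\le\|f\|_*e^{|z|^2/2}$. Cauchy's estimate on the polydisc with radii $\sqrt{n_j}$, together with $m!(e/m)^m\le1+2m$, gives
\[
|f_{\mathbf n}|^2\le\|f\|_*^2\prod_j(1+2n_j).
\]
Put $p=2L^{7/2}$. Since $\sum|f_{\mathbf n}|^2=1$, Jensen's inequality and \eqref{eq:low} yield
\[
e^{-CL^{-1/2}d}\le\sum_{\mathbf n}\theta^{p\mathbf n}|f_{\mathbf n}|^2\le\|f\|_*^2\prod_j(1-\theta_j^p)^{-3}.
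\]
Now $\theta_j\le e^{-\lambda_j/2}$ and $(1-e^{-x})^{-1}\le1+1/x$. So the product is at most
\[
(1+L^{-1/2})^{3d}(1+L^{5/2})^{24Ed/L}.
\]
Hence $\log(1/\|f\|_*)\le CEL^{-1/2}d$. This is at most $\eta d$ when $C_1$ is large.
\end{proof}

\subsection{Global Approximation}

\begin{theorem}[Converse to Maurey's bound]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $E\ge1$, $0<\eta\le1$ and $\varepsilon=c(\eta/E)^C$. Let $f\in L^2(\R^d)$ have norm one, and let $v\in\Net_{N,k}$ with $1+k+\log N\le\varepsilon d$.
\begin{enumerate}
\item[(i)] There is a function $w$ with $\|w\|_{\mathcal K}\le e^{\eta d}$ and
\[
\|f-w\|_2\le\|f-v\|_2+\tau_E(f)+e^{-\varepsilon d}.
\]
\item[(ii)] If $\|f\|_*<e^{-\eta d}$, then $\|f-v\|_2\ge1-\tau_E(f)-e^{-\varepsilon d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varepsilon_0$ be given by Theorem~\ref{thm:match} for the parameters $10E$ and $\eta$, and put $\varepsilon=\varepsilon_0/6$. We show that every unit vector $\phi$ with $\|\phi\|_*<e^{-\eta d}$ satisfies
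\begin{equation}\label{eq:dual}
|\langle f,\phi\rangle|\le\|f-v\|_2+\tau_E(f)+e^{-\varepsilon d}.
\end{equation}
We may assume that $\|f-v\|_2<1$, so that $0<\|v\|_2<2$.

Let $\mathcal T$ be the operator with $\langle\mathcal Tu,u\rangle=\int_{|y|^2\le10Ed}p_u$ for unit vectors $u$. Then $0\le\mathcal T\le I$. By \eqref{eq:noise},
\[
\|(I-\mathcal T)f\|_2^2\le\int_{|y|^2>10Ed}p_f\le\tau_E(f)^2+e^{-d}.
\]
Put $v_1=v/\|v\|_2$. Apply the Cauchy--Schwarz inequality in the variable $z$ of \eqref{eq:mu}, and then in $y$. By Theorem~\ref{thm:match},
\[
|\langle\mathcal Tv_1,\phi\rangle|\le\int_{|y|^2\le10Ed}\sqrt{p_{v_1}p_\phi}\le\Big(2\int_{|y|^2\le10Ed}\min(p_{v_1},p_\phi)\Big)^{1/2}\le\sqrt2\,e^{-3\varepsilon d}.
\]
Write $f=\mathcal T(f-v)+(I-\mathcal T)f+\mathcal Tv$. Since $\varepsilon d\ge1$, we have $e^{-d/2}+3e^{-3\varepsilon d}\le e^{-\varepsilon d}$, and \eqref{eq:dual} follows. The choice $\phi=f$ proves (ii).

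For (i), let $w$ be the point nearest to $f$ in the closed convex set $\{\|w\|_{\mathcal K}\le e^{\eta d}\}$. If $w\ne f$, put $\phi=(f-w)/\|f-w\|_2$. The point $w$ maximizes $\Rea\langle\cdot,\phi\rangle$ on this set, so
\[
0<\|f-w\|_2=\Rea\langle f,\phi\rangle-e^{\eta d}\|\phi\|_* .
\]
Thus $\|\phi\|_*<e^{-\eta d}$, and \eqref{eq:dual} proves (i).
\end{proof}

Call a sequence of unit vectors $f_d\in L^2(\R^d)$ \emph{localized} if
\[
\lim_{E\to\infty}\limsup_{d\to\infty}\tau_E(f_d)=0 .
\]
By \eqref{eq:markov}, this holds whenever $\|xf_d\|_2^2+\|\nabla f_d\|_2^2=O(d)$. The dimension may run through any infinite set of integers.

\begin{corollary}[Equality of the subexponential errors]\label{cor:equal}
For a localized sequence, the number
\[
\lim_{\varepsilon\downarrow0}\ \limsup_{d\to\infty}\ \dist_{L^2}(f_d,\mathcal C_{\varepsilon,d})
\]
is the same for the three choices
\[
\mathcal C_{\varepsilon,d}=\Net_{e^{\varepsilon d},\,\varepsilon d},\qquad \mathcal C_{\varepsilon,d}=\Sigma_{e^{\varepsilon d}}(\D),\qquad \mathcal C_{\varepsilon,d}=\{w:\|w\|_{\mathcal K}\le e^{\varepsilon d}\}.
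\]
It equals one if $\|f_d\|_*\le e^{-\eta d}$ for some $\eta>0$ and all large $d$.
\end{corollary}

\begin{proof}
Denote the three upper limits by $e_1(\varepsilon),e_2(\varepsilon),e_3(\varepsilon)$. Each is nonincreasing in $\varepsilon$. Inclusion gives $e_1\le e_2$, and \eqref{eq:maurey} gives $e_2(3\varepsilon)\le e_3(\varepsilon)$. For all $E$ and $\eta$, Theorem~\ref{thm:main}(i) gives
\[
e_3(\eta)\le e_1(0+)+\limsup_d\tau_E(f_d).
\]
Let $E\to\infty$ and $\eta\to0$. The last assertion follows in the same way from Theorem~\ref{thm:main}(ii).
\end{proof}

\subsection{Local Approximation}

\begin{corollary}[Approximation on ellipsoids]
Let $\Omega\subset\R^d$ be an ellipsoid, and let $\|f\|_{L^2(\Omega)}=1$. Let $v$ be a sum of $N$ functions in $L^2(\Omega)$, each a Borel function of at most $k$ real polynomials of degree at most two. With $E,\eta,\varepsilon$ as in Theorem~\ref{thm:main}, assume that $2+k+\log N\le\varepsilon d$. Then some $w$ with $\|w\|_{\mathcal K}\le e^{\eta d}$ satisfies
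\[
\|f-w\|_{L^2(\Omega)}\le\|f-v\|_{L^2(\Omega)}+\tau_E(\mathbf 1_\Omega f)+e^{-\varepsilon d}.
\]
\end{corollary}

\begin{proof}
The indicator of $\Omega$ is a function of one quadratic polynomial, so $\mathbf 1_\Omega v\in\Net_{N,k+1}$. Apply Theorem~\ref{thm:main}(i) to $\mathbf 1_\Omega f$ and $\mathbf 1_\Omega v$.
\end{proof}

\section{Examples}

Theorem~\ref{thm:main}(ii) reduces a lower bound for networks to an estimate against a single chirp. We give a criterion for this estimate and apply it to three families. We say that a sequence is \emph{exponentially hard} if the number in Corollary~\ref{cor:equal} equals one.

\subsection{A Computable Criterion}

Let $\mathsf C$ denote complex conjugation. The third Gowers norm is defined by
\[
\|f\|_{U^3}^8=\int_{\R^{4d}}\prod_{\omega\in\{0,1\}^3}\mathsf C^{|\omega|}f(x+\omega_1h_1+\omega_2h_2+\omega_3h_3)\,dx\,dh_1\,dh_2\,dh_3 .
\]
Eisner and Tao \cite{ET} proved that $\|f\|_{U^3}\le\|g\|_{U^3}\|f\|_2$, with equality exactly for multiples of Gaussian chirps.

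\begin{lemma}\label{lem:gowers}
For $f\in L^2(\R^d)$, we have $\|f\|_*\le\|f\|_{U^3}/\|g\|_{U^3}$.
\end{lemma}

\begin{proof}
Let $G\in\G$, and consider the integral above with $f$ at the vertex $\omega=0$ and $G$ at the other seven. Since $G$ maximizes the $U^3$ norm on the unit sphere, the Euler--Lagrange equation shows that this integral equals $\|g\|_{U^3}^8\langle f,G\rangle$. By the Gowers--Cauchy--Schwarz inequality, its modulus is at most $\|f\|_{U^3}\|g\|_{U^3}^7$.
\end{proof}

\subsection{Example 1: Tensor Powers}

Let $\psi\in L^2(\R)$ have norm one, with $x\psi,\psi'\in L^2$, and suppose that $\psi$ is not a Gaussian chirp. Then $\psi^{\otimes d}$ is localized. The ratio in Lemma~\ref{lem:gowers} is less than one for $\psi$ and is multiplicative under tensor products. So $\psi^{\otimes d}$ is exponentially hard. For sums of Gaussians, this is a finite-energy case of \cite[Theorem 4]{WWLL}. Here it also holds for arbitrary functions of a small linear number of quadratic features.

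\subsection{Example 2: A Cubic Matrix Phase}

Let $S$ be a real homogeneous cubic polynomial, and let $f=e^{iS}g$. Center the cube in the Gowers integral at $x$. The product of the eight Gaussians is then proportional to $\exp(-8\pi|x|^2-2\pi\sum|h_i|^2)$. The alternating sum of the phases is $-h_2\cdot\nabla^2S(h_1)h_3$. Integrating in $x,h_2,h_3$ and using Lemma~\ref{lem:gowers}, we obtain
\begin{equation}\label{eq:cubic}
\|e^{iS}g\|_*^8\le\E\det\Big(I+\frac{(\nabla^2S(h))^2}{16\pi^2}\Big)^{-1/2},\qquad h\sim N\big(0,(4\pi)^{-1}I\big).
\end{equation}

Identify $\R^d$, $d=n(n+1)/2$, with the real symmetric $n\times n$ matrices under the Hilbert--Schmidt norm, and take
\[
S(X)=\frac{\Tr X^3}{3\sqrt n}.
\]
Since $|\nabla S|^2=n^{-1}\Tr X^4$ has Gaussian mean $O(n^2)$, the sequence $e^{iS}g$ is localized. If $h$ has eigenvalues $\lambda_i$, then $\nabla^2S(h)$ has eigenvalues $(\lambda_i+\lambda_j)/\sqrt n$ for $i\le j$.

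The function $\sum_i\min\{1,(\lambda_i)_+/\sqrt n\}$ is $1$-Lipschitz in $h$. By the semicircle law its mean is at least $cn$. Gaussian concentration \cite{AGZ} therefore shows that, outside an event of probability $e^{-cn^2}$, at least $cn$ of the $\lambda_i$ exceed $c\sqrt n$. So the right-hand side of \eqref{eq:cubic} is at most $e^{-cd}$ for large $n$, and $e^{iS}g$ is exponentially hard. No splitting of the variables into independent blocks was needed.

\subsection{Example 3: The Role of Localization}

The function $f=e^{iTx_1^3}g$ is a single neuron with the two features $x_1$ and $|x|^2$. By \eqref{eq:cubic}, $\|f\|_*\to0$ as $T\to\infty$ with $d$ fixed. Since $\|f-w\|_2\ge1-\|w\|_{\mathcal K}\|f\|_*$, the distance from $f$ to any fixed variation ball tends to one. Hence the term $\tau_E(f)$ cannot be removed from Theorem~\ref{thm:main}.

The linear restriction on $k$ is also of the right order. Every function in $L^2(\R^d)$, including those of Examples 1 and 2, is a single neuron with $d$ features.

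\subsection{Summary}

For localized targets, subexponential width and subexponential variation norm give the same limiting $L^2$ error. Unbounded weights and arbitrary activations add nothing at this scale to well-conditioned sums of Gaussian chirps. The lower bounds also apply to errors in the Sobolev spaces $W^{m,2}$, whose norms dominate the $L^2$ norm. The exponent $C$ in Theorem~\ref{thm:main} is large and has not been optimized. For polynomial width and fixed $E$ and $k$, the theorem gives only a variation norm of order $\exp(d^{1-c})$. We do not know whether a polynomial or quasi-polynomial bound holds in that regime.

\end{document}
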